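# Distributed Agnostic Learning with Minimax Optimal Communication Cost

Claude

*Autonomous unpublished manuscript*

**Abstract.** Each of $N$ agents holds $T$ independent labeled examples from a common distribution, and together they may exchange $B$ bits. How close can they get to the best classifier in a class $\mathcal H$ when nothing is assumed about the labels? We answer this question for every finite class and every budget of at least polylogarithmically many bits per agent. The bounds match up to factors polylogarithmic in $N$, $T$, $B$ and the sizes of the class and its domain. When the distribution of the unlabeled points is known, the optimal excess error is $1/\sqrt{NT}$ plus the normalized trace norm of a $B\times T$ matrix of classifier values, and one round of communication attains it. When that distribution is unknown, the minimax excess error is
$$\tilde\Theta\left(\frac1{\sqrt{NT}}+\frac{\mathrm{disc}(\min\{B,T\})}{\sqrt{BT}}\right),$$
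where $\mathrm{disc}(k)$ is the combinatorial discrepancy of $\mathcal H$ on $k$ points. For halfspaces in a fixed dimension $d$, matching a centralized learner therefore takes $\tilde\Theta(\min\{N^{d-1},T^{1-1/d}\})$ bits per agent, whereas axis-parallel boxes need only $\tilde O(1)$. The lower bounds allow unlimited interaction and improper outputs.

## 1 INTRODUCTION

An agnostic learner must compete with the best classifier in a given class, whatever process generated the labels. For a single learner, the number of examples needed is determined by the VC dimension. When the examples are spread over many agents, communication becomes a second resource, and one would like to know which property of the class determines how much of it is needed.

If some classifier in the class is perfect, boosting needs very little communication. Little is also needed if a constant multiple of the best error is acceptable (Balcan et al., 2012). Approaching the best error itself is harder. Certain problems force agents to reveal a large part of their data (Shamir, 2014; Braverman et al., 2016). To our knowledge, no tight answer has been given for a general class, or even for halfplanes, when the agents sample from a common distribution.

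Our starting point is an idea of Amani, Lattimore, György and Yang (2022) for distributed linear bandits. If the context distribution is known, the empirical Gram matrix need not be transmitted. Agents send only sums of reward-weighted features, and the receiver inverts the *population* Gram matrix, which it can compute alone. We show that this estimator, with suitably chosen measurements, is nearly optimal for agnostic learning of an arbitrary class, although no linear model is present.

**Notation.** We write $[n]=\{1,\dots,n\}$. For a matrix, $\|\cdot\|$ is the operator norm and $\|\cdot\|_*$ is the trace norm, the sum of the singular values. For functions on the domain, $\langle f,g\rangle=\mathbb E_{x\sim\mathcal D}[f(x)g(x)]$ and $\|f\|_{\mathcal D}^2=\langle f,f\rangle$. The operator $f\otimes f$ maps $g$ to $\langle f,g\rangle f$. The letters $c,C$ denote positive universal constants that may change between occurrences. The symbols $\tilde O,\tilde\Theta$ hide powers of
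$$\ell=\ln\big(4NBT|\mathcal X||\mathcal H|\big).$$

### 1.1 Problem formulation

Let $\mathcal X$ be finite and let $\mathcal H\subseteq\{\pm1\}^{\mathcal X}$ have at least two elements. An example $(x,y)$ consists of a point $x\sim\mathcal D$ and a label $y\in\{\pm1\}$ with $\mathbb E[y\mid x]=\mu(x)$. The function $\mu:\mathcal X\to[-1,1]$ is arbitrary and unknown. A classifier has error
$$\mathrm{err}(h)=\mathbb P(h(x)\ne y)=\tfrac12(1-\langle h,\mu\rangle).$$
Agent $i\in[N]$ holds examples $(x^i_t,y^i_t)_{t\in[T]}$, all independent.

The agents share a source of randomness and write bits on a public board. The board and the shared randomness determine who writes next and when the protocol stops. Agent 1 then outputs a classifier $\hat h$, using the board, the shared randomness and its own examples. The output need not belong to $\mathcal H$.

The *cost* of a protocol is its expected number of bits, maximized over $\mu$. It has *accuracy* $\varepsilon$ if, for every $\mu$,
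$$\mathbb P\Big(\mathrm{err}(\hat h)\le\min_{h\in\mathcal H}\mathrm{err}(h)+\varepsilon\Big)\ge\tfrac34 .$$
We take $B\ge N$ throughout. The following condition is used only to obtain the term $1/\sqrt{NT}$ in the lower bound for a fixed $\mathcal D$.

**Assumption 1.** Some two classifiers in $\mathcal H$ disagree with probability at least $1/4$ under $\mathcal D$.

**Goal.** Let $\varepsilon_{\mathcal D}(B)$ be the infimum of the accuracies of protocols of cost at most $B$ that know $\mathcal D$. Let $\varepsilon(B)$ be the same quantity for protocols that must meet the cost and accuracy requirements for all $\mathcal D$ at once. We wish to determine both.

**A motivating example.** Several clinics run the same randomized trial. Each records a patient's profile $x$, a uniformly random treatment $a\in\{\pm1\}$ and an outcome $r\in\{\pm1\}$. With $y=ar$, the mean outcome of a treatment rule $h$ is a constant plus $\langle h,\mu\rangle$. Selecting the best rule in $\mathcal H$, without a model of the outcomes, is exactly the problem above.

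### 1.2 Contributions

Our results involve two measures of complexity:
$$\tau_{\mathcal D}(B,T)=\frac1{BT}\max_{h_1,\dots,h_B\in\mathcal H}\ \mathbb E_{x_1,\dots,x_T\sim\mathcal D}\Big\|\big(h_j(x_t)\big)_{j\in[B],\,t\in[T]}\Big\|_*,$$
$$\Delta(k)=\max_{j\le k}\ \max_{h_1,\dots,h_j\in\mathcal H}\ \max_{x_1,\dots,x_j\in\mathcal X}\Big|\det\big(h_a(x_b)\big)_{a,b\in[j]}\Big|^{1/j}.$$
Rows may be repeated. The trace norm dominates the Frobenius norm, so $\tau_{\mathcal D}(B,T)\ge1/\sqrt{BT}$. Also, $\Delta$ is nondecreasing and at least $1$.

**A lower bound for every class.** We show that a large trace norm forces a large error, however the agents interact and even if all unlabeled points are public (Theorem 1).

**An optimal algorithm for a known distribution.** A one-round algorithm matches this bound (Theorem 2). For every $\mathcal D$ satisfying Assumption 1,
$$\varepsilon_{\mathcal D}(B)=\tilde\Theta\big(1/\sqrt{NT}+\tau_{\mathcal D}(B,T)\big).$$

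**The distribution-free rate.** A two-round algorithm that does not know $\mathcal D$ gives (Theorem 3)
$$\varepsilon(B)=\tilde\Theta\big(1/\sqrt{NT}+\Delta(\min\{B,T\})/\sqrt{BT}\big).$$
Both equivalences hold once $B/N$ exceeds a fixed power of $\ell$. Since $\Delta$ equals the discrepancy up to logarithms, classical discrepancy bounds give the rates in Table 1.

| Class, with $d$ fixed | Sending $\varepsilon$-approximations (Huang and Yi, 2017) | Necessary and sufficient (**this work**) |
|---|---|---|
| Axis-parallel boxes | $\tilde O(\sqrt T)$ | $\tilde\Theta(1)$ |
| Halfplanes | $\tilde O(T^{2/3})$ | $\tilde\Theta(\min\{N,\sqrt T\})$ |
| Halfspaces in dimension $d$ | $\tilde O(T^{d/(d+1)})$ | $\tilde\Theta(\min\{N^{d-1},T^{1-1/d}\})$ |

*Table 1: Bits per agent for excess error $\tilde O(1/\sqrt{NT})$. The middle column is evaluated at $\varepsilon=1/\sqrt{NT}$. That method also works for arbitrarily partitioned data.*

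## 2 RELATED WORK

**Distributed PAC learning.** Balcan et al. (2012) give communication-efficient protocols for the realizable case. Their agnostic protocol, and that of Chen et al. (2016), lose a multiplicative factor on the best error. Kane et al. (2019) study two parties with an arbitrarily split sample and show that agnostic learning can require communication polynomial in $1/\varepsilon$. Huang and Yi (2017) bound the cost of computing $\varepsilon$-approximations of arbitrarily partitioned data in terms of discrepancy. This is the closest general result we know. Table 1 shows that a common distribution changes the exponents.

**Lower bounds in distributed estimation.** Shamir (2014) introduced the problem of finding one biased coordinate among many, and Braverman et al. (2016) obtained sharp bounds for interactive protocols. Our Lemma 1 is a version of their result, with a short proof included for completeness. The new step is to embed that problem in an arbitrary class. For agents holding one example each, Steinhardt et al. (2016) relate communication to statistical queries up to polynomial factors.

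**Matrix norms and discrepancy.** Edmonds et al. (2020) use factorization norms to characterize linear queries under non-interactive local privacy, and also treat agnostic learning in that model. The quantity $\Delta$ is the determinant bound of Lovász et al. (1986). Its relation to discrepancy and factorization norms is developed by Matoušek et al. (2020).

**Population Gram matrices.** From Amani et al. (2022) we take the form of the estimator, and the use of the matrix Chernoff bound to dominate an empirical Gram matrix by its expectation. In their setting the features are given. Here they are chosen by a design problem, which we analyze by duality in the manner of Kiefer and Wolfowitz (1960).

## 3 LOWER BOUND ON COMMUNICATION COST

**Theorem 1.** *For every $\mathcal H$ and $\mathcal D$:*

*(a)* $\displaystyle\varepsilon_{\mathcal D}(B)\ge\frac{c}{\ln(2B)}\Big(\tau_{\mathcal D}(B,T)-\frac1{\sqrt{BT}}\Big)$.

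*(b) Under Assumption 1,* $\varepsilon_{\mathcal D}(B)\ge c/\sqrt{NT}$.

*Both bounds hold even if all $NT$ unlabeled points are revealed to every agent for free.*

### 3.1 Proof of Theorem 1

We reduce from a Gaussian problem in which one coordinate has a small mean. The following lemma is proved in Appendix A.

**Lemma 1.** *Let $K=10^5B$ and $\eta=(10^5\ln(eN))^{-1/2}$. Suppose the agents hold independent vectors $\mathbf z_i\sim\mathcal N(\boldsymbol\theta,\mathbf I_K)$ and run a protocol whose expected length under $\boldsymbol\theta=\mathbf 0$ is at most $B$. Let $V$ consist of the board, the shared randomness and $\mathbf z_1$. There is a $j\in[K]$ such that, for both signs and every event $\Omega$ determined by $V$,*
$$\mathbb P_{\pm\eta\mathbf e_j}(\Omega)\ge0.8\,\big(\mathbb P_{\mathbf 0}(\Omega)-0.01\big).$$

**The construction.** Let $\tau'=\tau_{\mathcal D}(B,T)-1/\sqrt{BT}$, and assume $\tau'>0$. Discard points of probability zero. Take $h_1,\dots,h_B$ attaining $\tau_{\mathcal D}(B,T)$, and any $h_0\in\mathcal H$.

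Let $\mathbf F$ have entries $h_j(x_t)-h_0(x_t)$. The subtracted matrix has rank one and trace norm $\sqrt{BT}$, so $\mathbb E\|\mathbf F\|_*\ge BT\tau'$. For each sample choose $\mathbf U$ with $\|\mathbf U\|\le1$ and $\operatorname{tr}(\mathbf U^\top\mathbf F)=\|\mathbf F\|_*$. Define
$$\mathbf m(x)=\frac1T\sum_{t=1}^T\mathbb E[\mathbf U\mathbf e_t\mid x_t=x]\in\mathbb R^B.$$
Then $\|\mathbf m(x)\|_2\le1$. For a unit vector $\mathbf a$, Jensen's inequality gives
$$\mathbb E(\mathbf a^\top\mathbf m(x))^2\le\mathbb E\|\mathbf U^\top\mathbf a\|_2^2/T\le1/T.$$
The numbers $b_j=\langle h_j-h_0,m_j\rangle$ sum to $\mathbb E\|\mathbf F\|_*/T\ge B\tau'$, and hence $\sum_jb_j^2\ge B\tau'^2$.

We next equalize these numbers. Put $\beta=\tau'/400$, and replace coordinate $j$ by $\lfloor b_j^2/\beta^2\rfloor$ copies of $(\beta/b_j)m_j$, each associated with $h_j$. This applies a linear map of norm at most one to $\mathbf m$. It produces at least $400^2B-B\ge K$ coordinates. Keeping $K$ of them and relabeling, we obtain
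$$\|\mathbf m(x)\|_2\le1,\qquad T\,\mathbb E[\mathbf m(x)\mathbf m(x)^\top]\preceq\mathbf I,\qquad\langle h_j-h_0,m_j\rangle=\beta\quad(j\in[K]).\tag{1}$$

**Turning Gaussian vectors into labels.** Draw all points $x^i_t$ using the shared randomness. Let $\mathbf M_i$ be the $K\times T$ matrix with columns $\mathbf m(x^i_t)$, and let $\lambda=\ln(10NK)\ge e^2$. By (1), Lemma 4 and a union bound, with probability at least $0.9$ we have $\|\mathbf M_i\|^2\le\lambda$ for every $i$.

Put $\alpha=\sin(\eta)/\sqrt\lambda$. If $\|\mathbf M_i\|^2\le\lambda$, define
$$\mathbf R_i=\eta^{-1}\arcsin(\alpha\mathbf M_i),$$
with $\arcsin$ applied entrywise. Otherwise set $\mathbf R_i=\mathbf 0$. The Taylor coefficients of $\arcsin$ are nonnegative. The operator norm is submultiplicative for entrywise products, since these are submatrices of Kronecker products. Therefore
$$\|\mathbf R_i\|\le\eta^{-1}\arcsin(\alpha\sqrt\lambda)=1.$$

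Using a fresh standard Gaussian vector $\mathbf z_i'$, agent $i$ computes
$$\mathbf g_i=\mathbf R_i^\top\mathbf z_i+(\mathbf I-\mathbf R_i^\top\mathbf R_i)^{1/2}\mathbf z_i'.$$
It then draws labels $y^i_t\in\{\pm1\}$ independently with means $\sin(g_{it})$. Given the points, $\mathbf g_i\sim\mathcal N(\mathbf R_i^\top\boldsymbol\theta,\mathbf I_T)$. Thus, given the points, the labels are independent with means $e^{-1/2}\sin((\mathbf R_i^\top\boldsymbol\theta)_t)$.

Under $\boldsymbol\theta=\mathbf 0$, these data have exactly the law associated with $\mu=0$. Under $\boldsymbol\theta=\pm\eta\mathbf e_j$, their law is within total variation distance $0.1$ of that associated with
$$\mu_j^\pm=\pm e^{-1/2}\alpha\,m_j.$$

**Reduction from learning to detection.** Run any learning protocol of cost at most $B$ on the simulated data, including all auxiliary randomness in the shared randomness. Let $j$ be given by Lemma 1. Define
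$$\Omega_+=\big\{\langle\hat h,m_j\rangle\le\tfrac12\langle h_j+h_0,m_j\rangle\big\},$$
and let $\Omega_-$ be its complement. By (1), the excess error under $\mu_j^\pm$ is at least $e^{-1/2}\alpha\beta/4$ on $\Omega_\pm$. For the plus sign compare with $h_j$, and for the minus sign compare with $h_0$.

One of the two events has probability at least $1/2$ under $\boldsymbol\theta=\mathbf 0$. In the corresponding learning problem, its probability is at least $0.8\cdot0.49-0.1>1/4$. Hence
$$\varepsilon_{\mathcal D}(B)\ge e^{-1/2}\alpha\beta/4\ge c\,\tau'/\ln(2B),$$
where we used $N\le B$. This proves (a).

**The statistical term.** Let $h,h'$ be as in Assumption 1 and put $f=(h-h')/2$, so that $\|f\|^2_{\mathcal D}\ge1/4$. Consider $\mu^\pm=\pm f/(4\sqrt{NT})$. For either sign, the law of all the data has Kullback–Leibler divergence at most $1/16$ from the law under $\mu=0$. By Pinsker's inequality, the total variation distance is at most $0.18$.

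Split according to whether $\langle\hat h,f\rangle\le\frac12\langle h+h',f\rangle$, as above. For one sign, the excess error is at least $1/(32\sqrt{NT})$ with probability at least $0.32$. This proves (b). ∎

## 4 AN OPTIMAL DISTRIBUTED AGNOSTIC LEARNING ALGORITHM

We first present the *Distributed Population-Gram* learner (DisPG), which knows $\mathcal D$. Every agent sends one message to agent 1, and no message depends on another. We then remove the knowledge of $\mathcal D$.

### 4.1 Overview

Discard points of probability zero. Agent 1 can learn about $\mu$ from three sources:

- its own examples, which cost nothing;
- sums $\sum_ty^i_t\phi(x^i_t)$, which cost one number for each agent $i$ and function $\phi$;
- individual examples, each forwarded with a probability $p(x)$.

A *design* is a pair $(\mathbf W,p)$, where $\mathbf W$ is a self-adjoint operator on $L^2(\mathcal D)$ and
$$\mathbf 0\preceq\mathbf W\preceq N\mathbf I,\qquad\operatorname{tr}\mathbf W\le B,\qquad0\le p\le1,\qquad NT\,\mathbb E[p(x)]\le B.\tag{2}$$
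The eigenfunctions of $\mathbf W$ are the functions to be summed, and its eigenvalues say how many agents report each sum. Regarding $p$ as a multiplication operator, the population Gram operator of the design is $\mathbf I+\mathbf W+Np$. We choose a design attaining
$$v=\min_{(\mathbf W,p)}\ \max_{h\in\mathcal H}\ \big\langle h,(\mathbf I+\mathbf W+Np)^{-1}h\big\rangle.\tag{3}$$
This convex problem involves no data, so all agents can compute the same solution.

> **Algorithm 1: DisPG**
>
> 1. Set $G=\lceil8\ln(4|\mathcal H|)\rceil$. If $T<G$, each agent sends one example, agent 1 minimizes the empirical error over $\mathcal H$, and the algorithm stops.
> 2. Solve (3) and write $\mathbf W=\sum_kw_k\,\phi_k\otimes\phi_k$ with orthonormal $\phi_k$. Set $n_k=\lfloor w_k\rfloor$, $\overline{\mathbf W}=\sum_kn_k\,\phi_k\otimes\phi_k$ and $\boldsymbol\Lambda=\mathbf I+\overline{\mathbf W}+Np$.
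> 3. Each agent forms $G$ disjoint batches of $n=\lfloor T/G\rfloor$ examples.
> 4. For each batch and each $k$ with $n_k\ge i$, agent $i$ sends $s_{ik}$, the batch sum $\sum y\phi_k(x)$ randomly rounded to an adjacent integer without bias. It also forwards each example $(x,y)$ independently with probability $p(x)$.
> 5. For each batch and each $h\in\mathcal H$, agent 1 sets $u=\boldsymbol\Lambda^{-1}h$ and computes
> $$\hat J(h)=\frac1n\Big[\sum_{\text{own}}y\,u(x)+\sum_k\sum_{i\le n_k}s_{ik}\langle\phi_k,u\rangle+\sum_{\text{forwarded}}y\,u(x)\Big].$$
> 6. Output an $h$ whose median estimate over the batches is largest.

### 4.2 Theoretical Results for DisPG

**Theorem 2.** *Let $r_{\mathcal D}=1/\sqrt{NT}+\tau_{\mathcal D}(B,T)$. DisPG has cost $O(\ell^2B)$ and accuracy $O(\ell\,r_{\mathcal D})$. Consequently, if Assumption 1 holds and $B\ge C\ell^2N$, then*
$$c\,\ell^{-1}r_{\mathcal D}\le\varepsilon_{\mathcal D}(B)\le C\ell^2r_{\mathcal D}.$$

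**Remark 1.** DisPG is non-interactive and proper, and it estimates the error of every classifier in $\mathcal H$. The lower bound requires none of these properties. Thus interaction, improper outputs and free access to the other agents' unlabeled points improve the accuracy by at most a power of $\ell$.

### 4.3 Proof of Theorem 2

The main step bounds the design value by the quantity in the lower bound.

**Lemma 2.** $\displaystyle\sqrt{v/T}\le\frac4{\sqrt{NT}}+2\,\tau_{\mathcal D}(B,T)\sqrt{4+2\ln|\mathcal X|+\ln B}.$

The proof is in Appendix B. If $v$ is large, duality supplies functions that correlate with classifiers but that no design measures well. Sampling these functions gives a matrix of small operator norm that correlates with a matrix of classifier values. The latter must then have a large trace norm.

If $T<G$, Hoeffding's inequality gives accuracy $O(\sqrt{\ell/N})=O(\ell/\sqrt{NT})$ at cost $O(\ell N)$. Suppose now that $T\ge G$. The estimate in Step 5 is unbiased:
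$$\mathbb E\hat J(h)=\langle u,\mu\rangle+\langle\overline{\mathbf W}u,\mu\rangle+N\langle pu,\mu\rangle=\langle\boldsymbol\Lambda u,\mu\rangle=\langle h,\mu\rangle.$$

The first and third sums in Step 5 have variances at most $n\|u\|_{\mathcal D}^2$ and $nN\langle u,pu\rangle$. For the second, let $\mathbf P_i$ project onto the span of the $\phi_k$ with $n_k\ge i$, so that $\sum_i\mathbf P_i=\overline{\mathbf W}$. Before rounding, agent $i$ contributes $\sum y\,(\mathbf P_iu)(x)$. These independent contributions have total variance at most $n\langle u,\overline{\mathbf W}u\rangle$. Rounding adds at most $\langle u,\overline{\mathbf W}u\rangle/4$.

The variance of a sum of three terms is at most three times the sum of their variances. Also $\boldsymbol\Lambda\succeq\frac12(\mathbf I+\mathbf W+Np)$. Hence
$$\operatorname{Var}\hat J(h)\le\frac6n\langle h,\boldsymbol\Lambda^{-1}h\rangle\le\frac{24Gv}T.$$
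By Chebyshev's and Hoeffding's inequalities, the median errs by more than $2\sqrt{24Gv/T}$ with probability at most $e^{-G/8}\le1/(4|\mathcal H|)$. A union bound and Lemma 2 give the accuracy.

At most $GB$ integers are sent. Each has expected absolute value at most $n+1$, so a prefix code uses $O(\ell)$ expected bits for it. The expected number of forwarded examples is at most $B$, and ending their lists takes $O(GN)$ bits. The cost is therefore $O(\ell^2B)$.

For the last assertion, let $\kappa=\lceil C\ell^2\rceil$ and run DisPG with $B_0=\lfloor B/\kappa\rfloor\ge N$. Repeating each row $\kappa$ times multiplies a trace norm by $\sqrt\kappa$, and appending rows cannot decrease it. Thus $\tau_{\mathcal D}(B_0,T)\le2\sqrt\kappa\,\tau_{\mathcal D}(B,T)$, which gives the upper bound. The lower bound combines the two parts of Theorem 1, using $1/\sqrt{BT}\le1/\sqrt{NT}$. ∎

### 4.4 Learning without Knowledge of the Distribution

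When $\mathcal D$ is unknown, the agents cannot solve (3). They can, however, choose measurements that are accurate for at least half of the classifiers under any distribution. A few published unlabeled points identify such a half. Repeating this on the remaining classifiers covers all of $\mathcal H$.

**Theorem 3.** *Let $r=1/\sqrt{NT}+\Delta(\min\{B,T\})/\sqrt{BT}$. There is a two-round protocol that does not use $\mathcal D$ and has cost $O(\ell^4B)$ and accuracy $O(\ell^3r)$ for every $\mathcal D$. If $B\ge C\ell^4N$, then*
$$c\,\ell^{-1}r\le\sup_{\mathcal D}\varepsilon_{\mathcal D}(B)\le\varepsilon(B)\le C\ell^5r.$$

The protocol and the proof are in Appendix C.

## 5 EXAMPLES

The discrepancy of $\mathcal H$ on $k$ points is
$$\mathrm{disc}(k)=\max_{Y\subseteq\mathcal X,\ |Y|\le k}\ \min_{\chi\in\{\pm1\}^Y}\ \max_{h\in\mathcal H}\Big|\sum_{x\in Y}\chi(x)h(x)\Big|.$$
The bounds of Lovász et al. (1986) and Matoušek et al. (2020), applied to each $Y$, give
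$$\Delta(k)/2\le\mathrm{disc}(k)\le C\ell^{3/2}\Delta(k).$$

**Corollary 1.** *If $B\ge C\ell^4N$, then*
$$\varepsilon(B)=\tilde\Theta\left(\frac1{\sqrt{NT}}+\frac{\mathrm{disc}(\min\{B,T\})}{\sqrt{BT}}\right).$$

Fix $d\ge2$, and let $\mathcal X=[q]^d$ with $q^d\ge T$. Both classes below have size polynomial in $q$. Both contain the constant classifier $+1$, so $\mathrm{disc}$ is within a factor of three of the usual discrepancy of the set system.

**Halfspaces.** Any $k$ points have halfspace discrepancy $O(k^{1/2-1/(2d)})$ (Matoušek, 1995), and grids attain this order (Alexander, 1990). Hence
$$\varepsilon(B)=\tilde\Theta\left(\frac1{\sqrt{NT}}+\sqrt{\frac{\min\{B,T\}^{1-1/d}}{BT}}\right).$$
The two terms balance at $B=\min\{N^d,NT^{1-1/d}\}$, which gives the last two rows of Table 1.

**Axis-parallel boxes.** Their discrepancy is polylogarithmic in $k$ (Matoušek et al., 2020). Thus $\tilde O(1)$ bits per agent give centralized accuracy. In the plane, rectangles have a larger VC dimension than halfplanes but need polynomially less communication.

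## 6 CONCLUSION

For a known distribution of points, the price of limited communication in agnostic learning is a normalized trace norm, and a population-Gram estimator attains it in one round. In the worst case over distributions, that price is governed by discrepancy, and knowledge of the distribution is unnecessary.

Three limitations remain. First, powers of $\ln|\mathcal H|$ are hidden, so we do not determine the exact polynomial dependence on the VC dimension. Second, the algorithms operate on the whole class and domain and need not be computationally efficient. Third, the distribution-free protocol counts a broadcast once, and its optimal cost over point-to-point links remains open.

## A PROOF OF LEMMA 1

All expectations and information quantities are under $\boldsymbol\theta=\mathbf 0$. Let $\omega$ be the shared randomness and $\Pi$ the final board. Given $\omega$, the inputs that lead to any fixed board form a product set. Therefore $\mathbf z_1,\dots,\mathbf z_N$ are conditionally independent given $V=(\omega,\Pi,\mathbf z_1)$.

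The coordinates $z_{ij}$ are independent, and the possible boards are prefix-free given $\omega$. Hence
$$\sum_{j\in[K]}\sum_{i\ge2}I(z_{ij};V)\le I(\mathbf z_2,\dots,\mathbf z_N;\Pi\mid\omega,\mathbf z_1)\le\mathbb E|\Pi|\le B.$$
Choose $j$ with $\sum_{i\ge2}I(z_{ij};V)\le10^{-5}$, and fix a sign.

Agent $i$'s likelihood ratio is $L_i=\exp(\pm\eta z_{ij}-\eta^2/2)$. Put $\bar L_i=\min\{L_i,2\}$ and $\delta=1-\mathbb E\bar L_i$. A Gaussian tail bound gives
$$\delta\le\mathbb E[L_i\mathbf 1\{L_i>2\}]\le e^{-1/(8\eta^2)}\le\frac1{100N}.$$
Define $a_i=\mathbb E[\bar L_i\mid V]/(1-\delta)-1$. By conditional independence, the likelihood ratio of $V$ is
$$\prod_i\mathbb E[L_i\mid V]\ge0.99\prod_i(1+a_i).\tag{4}$$

The $a_i$ are centered. They are also uncorrelated, because for $i\ne i'$,
$$\mathbb E\big[\mathbb E[\bar L_i\mid V]\,\mathbb E[\bar L_{i'}\mid V]\big]=\mathbb E[\bar L_i\bar L_{i'}]=(1-\delta)^2.$$
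Since $\bar L_i\in[0,2]$, Pinsker's inequality gives $\mathbb Ea_i^2\le3I(z_{ij};V)$ for $i\ge2$. For the first agent, $\mathbb Ea_1^2\le\operatorname{Var}(L_1)/(1-\delta)^2\le2\eta^2$. Thus
$$\mathbb E\Big(\sum_ia_i\Big)^2=\sum_i\mathbb Ea_i^2\le5\cdot10^{-5}.$$

By Markov's inequality, outside an event of probability at most $0.01$, both $|\sum_ia_i|\le0.1$ and $\sum_ia_i^2\le0.1$. Since $\ln(1+a)\ge a-a^2$ for $a\ge-1/2$, the right side of (4) is then at least $0.99e^{-0.2}>0.8$. Integrating over $\Omega$ proves the lemma. ∎

## B PROOF OF LEMMA 2

### B.1 The dual solution

For a distribution $\nu$ on $\mathcal H$, the function $\mathbb E_{h\sim\nu}\langle h,(\mathbf I+\mathbf W+Np)^{-1}h\rangle$ is continuous, convex in the design and linear in $\nu$. Both domains are compact and convex, so there is a saddle point of value $v$. Let $\nu$ be its distribution and $\boldsymbol\Lambda_*$ its Gram operator. Set
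$$u_h=\boldsymbol\Lambda_*^{-1}h/\sqrt{vT}.$$
Since $\boldsymbol\Lambda_*\succeq\mathbf I$ and $\langle h,\boldsymbol\Lambda_*^{-1}h\rangle\le v$ for every $h$,
$$\|u_h\|_{\mathcal D}^2\le1/T,\qquad\mathbb E_\nu\langle h,u_h\rangle=\sqrt{v/T}.$$

Differentiating toward any other design shows that $\mathbb E_\nu\langle u_h,(\mathbf I+\mathbf W+Np)u_h\rangle\le1/T$. Write $\boldsymbol\Sigma=\mathbb E_\nu[u_h\otimes u_h]$ and $\sigma(x)=\mathbb E_\nu[u_h(x)^2]$. Every design then satisfies
$$\operatorname{tr}(\mathbf W\boldsymbol\Sigma)\le1/T,\qquad N\,\mathbb E_{\mathcal D}[p\sigma]\le1/T.\tag{5}$$

### B.2 Removing heavy directions and heavy points

Let $\mathbf P$ project onto the eigenvectors of $\boldsymbol\Sigma$ with eigenvalue greater than $1/(BT)$, and let $k$ be its rank. If $kN\ge B$, then $\mathbf W=(B/k)\mathbf P$ is feasible and contradicts (5). Hence $N\mathbf P$ is feasible, and $\operatorname{tr}(\mathbf P\boldsymbol\Sigma)\le1/(NT)$.

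Similarly, let $S=\{x:\sigma(x)>1/B\}$. If $NT\mathcal D(S)\ge B$, then $p=B\mathbf 1_S/(NT\mathcal D(S))$ is feasible and contradicts (5). Hence $\mathbf 1_S$ is feasible, and $\mathbb E_{\mathcal D}[\sigma\mathbf 1_S]\le1/(NT)$.

Set $u_h'=\mathbf 1_{S^c}\cdot(\mathbf I-\mathbf P)u_h$. The functions $(\mathbf I-\mathbf P)u_h$ have second-moment operator $\boldsymbol\Sigma-\mathbf P\boldsymbol\Sigma\preceq\boldsymbol\Sigma$, so their second moment at $x$ is at most $\sigma(x)$. It follows that
$$\|u_h'\|^2_{\mathcal D}\le\frac1T,\qquad\mathbb E_\nu[u_h'(x)^2]\le\frac1B,\qquad\mathbb E_\nu[u_h'\otimes u_h']\preceq\frac{\mathbf I}{BT}.\tag{6}$$

Each of the two removed parts has norm at most $1/\sqrt{NT}$ in $L^2(\nu\times\mathcal D)$. With $b(x)=\mathbb E_\nu[h(x)u_h'(x)]$, the Cauchy–Schwarz inequality gives
$$\mathbb E_{\mathcal D}[b]\ge\sqrt{v/T}-2/\sqrt{NT}.\tag{7}$$
Multiplying all values $u_h'(x)$ by a sign depending only on $x$ preserves (6). We may therefore assume $b\ge0$ while retaining (7).

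### B.3 Sampling rows and columns

Draw $h_1,\dots,h_B$ independently from $\nu$. Define
$$\mathbf w(x)=\big(u'_{h_j}(x)\big)_{j\in[B]},\qquad\mathbf m(x)=\frac{\mathbf w(x)}{\sqrt{1+\|\mathbf w(x)\|_2^2}}.$$
Fix $x$ and $j$. The variable $R=\sum_{j'\ne j}w_{j'}(x)^2$ is independent of $h_j$ and has mean at most one. The map $a\mapsto(1+R+a^2)^{-1/2}$ is $1$-Lipschitz. By Jensen's inequality and $b\ge0$,
$$\mathbb E[h_j(x)m_j(x)]\ge b(x)\,\mathbb E(1+R)^{-1/2}-\mathbb E[w_j(x)^2]\ge\frac{b(x)}{\sqrt2}-\mathbb E[w_j(x)^2].$$
By (6), the $\mathcal D$-average of $\mathbb E[w_j(x)^2]$ is at most $\min\{1/B,1/T\}\le1/\sqrt{NT}$.

Now draw $x_1,\dots,x_T\sim\mathcal D$, and put $\mathbf A=(h_j(x_t))$ and $\mathbf M=(m_j(x_t))$. By (7), trace duality and Cauchy–Schwarz,
$$\frac{\sqrt{v/T}-2/\sqrt{NT}}{\sqrt2}-\frac1{\sqrt{NT}}\le\frac{\mathbb E\operatorname{tr}(\mathbf A^\top\mathbf M)}{BT}\le\frac{\sqrt{\mathbb E\|\mathbf A\|_*^2\ \mathbb E\|\mathbf M\|^2}}{BT}.\tag{8}$$

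Replacing one column changes $\|\mathbf A\|_*$ by at most $2\sqrt B$. Given the classifiers, the Efron–Stein inequality bounds its variance by $BT$. Writing $\tau=\tau_{\mathcal D}(B,T)\ge1/\sqrt{BT}$, we get
$$\mathbb E\|\mathbf A\|_*^2\le(BT\tau)^2+BT\le2(BT\tau)^2.$$

Given the classifiers, the columns of $\mathbf M$ are independent and have norm at most one. Their second-moment matrix is dominated by $\mathbb E_{\mathcal D}[\mathbf w\mathbf w^\top]$, which has the same nonzero eigenvalues as $\sum_ju'_{h_j}\otimes u'_{h_j}$. Applying Lemma 4 first to the points, and then to the classifiers using (6), gives
$$\mathbb E\|\mathbf M\|^2\le2\,\mathbb E\Big\|\sum_jT\,u'_{h_j}\otimes u'_{h_j}\Big\|+\ln B\le4+2\ln|\mathcal X|+\ln B.$$
Substituting both bounds into (8) proves the lemma. ∎

## C PROOF OF THEOREM 3

### C.1 A basis that works for every point

Write $H_k=\sum_{j\le k}1/j$.

**Lemma 3.** *Let $\mathcal H'\subseteq\mathcal H$ have $m\ge1$ elements, and put $\mathbf f(x)=(h(x))_{h\in\mathcal H'}$. For every $k\ge1$ there is an orthonormal basis $\mathbf v_1,\dots,\mathbf v_m$ of $\mathbb R^m$ such that*
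$$\frac1m\sum_{j=1}^m\min\{j,k\}\,(\mathbf v_j^\top\mathbf f(x))^2\le\gamma^2:=2e\,\Delta(k)^2H_k^2\qquad\text{for all }x\in\mathcal X.$$

*Proof.* Fix any distribution on $\mathcal X$. Let $\lambda_1\ge\dots\ge\lambda_m$ be the eigenvalues of $\mathbb E[\mathbf f\mathbf f^\top]/m$, and let $t_j=\sum_{i\ge j}\lambda_i$.

For $j\le\min\{k,m\}$, consider the Gram determinant of $j$ independent copies of $\mathbf f/\sqrt m$. It is the product of the squared distances from each vector to the span of its predecessors. Each factor has conditional expectation at least $t_j$, so the expected determinant is at least $t_j^j$. By the Cauchy–Binet formula, the determinant is at most
$$\binom mj\frac{\Delta(k)^{2j}}{m^j}\le\Big(\frac{e\Delta(k)^2}j\Big)^j.$$
Thus $t_j\le e\Delta(k)^2/j$ for all $j\le k$, with $t_j=0$ when $j>m$.

Let $\mathbf S$ have the same eigenvectors, with eigenvalues $1/(jH_k)$ for $j\le k$ and zero otherwise. Then $\operatorname{tr}\mathbf S\le1$ and
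$$\frac1m\mathbb E\big[\mathbf f^\top(\mathbf S+\mathbf I/k)^{-1}\mathbf f\big]\le H_k\sum_j\min\{j,k\}\lambda_j=H_k\sum_{j\le k}t_j\le\frac{\gamma^2}2.$$
The left side is convex in $\mathbf S$ and linear in the distribution. By the minimax theorem, a single $\mathbf S\succeq\mathbf 0$ of trace at most one achieves this bound at every point $x$.

Take the eigenvectors of this matrix in decreasing order of eigenvalue. Its $j$-th eigenvalue is at most $1/j$, so the corresponding eigenvalue of $(\mathbf S+\mathbf I/k)^{-1}$ is at least $\min\{j,k\}/2$. ∎

### C.2 An estimator for half of the class

Let $T_0=\lfloor T/(C\ell^3)\rfloor$ for a sufficiently large $C$. If $T_0=0$, each agent sends one example. If $T_0\ge1$ and $B>NT_0$, each sends $T_0$ examples. In both cases, empirical error minimization has accuracy $O(\ell^2/\sqrt{NT})$ and cost $O(\ell B)$. We may therefore assume $B\le NT_0$.

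Put $k=\min\{B,T_0\}$. For a subclass $\mathcal H'$, take the basis of Lemma 3 and define
$$n_j=\min\Big\{N,\Big\lceil\frac B{\min\{j,k\}}\Big\rceil\Big\},\qquad\mathbf Q_i=\sum_{j\le m:\,n_j\ge i}\frac{\mathbf v_j\mathbf v_j^\top}{n_j},\qquad\rho^2=\frac1{NT_0}+\frac{\gamma^2}{BT_0}.$$
Then $n_k=\lceil B/k\rceil$ and $\sum_i\mathbf Q_i=\mathbf I$. From a batch of $T_0$ examples per agent, form
$$\hat{\mathbf J}=\frac1{T_0}\sum_i\mathbf Q_i\sum_ty^i_t\,\mathbf f(x^i_t).\tag{9}$$
Its $h$-th coordinate has mean $\langle h,\mu\rangle$ and variance at most $\mathbb E_{\mathcal D}[\psi_h]$, where
$$\psi_h(x)=\frac1{T_0}\sum_i(\mathbf Q_i\mathbf f(x))_h^2.$$
Since $1/n_j\le1/N+\min\{j,k\}/B$, Lemma 3 gives, for every $x$,
$$\frac1m\sum_h\psi_h(x)=\frac1{mT_0}\sum_j\frac{(\mathbf v_j^\top\mathbf f(x))^2}{n_j}\le\rho^2.\tag{10}$$

Call $h$ *light* if $m\sum_{j\le\min\{k,m\}}(\mathbf v_j)_h^2/j\le4H_k$. By Markov's inequality, at least three quarters of $\mathcal H'$ are light. We claim that a light $h$ satisfies
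$$\psi_h(x)\le26kH_k\rho^2\qquad\text{for all }x.\tag{11}$$

Let $\mathbf P$ project onto the span of the $\mathbf v_j$ with $j\le k$. Lightness gives $\|\mathbf P\mathbf e_h\|_2^2\le4kH_k/m$. Together with Lemma 3 and Cauchy–Schwarz, it also gives $|(\mathbf P\mathbf f)_h|\le2\gamma\sqrt{H_k}$. Hence $|((\mathbf I-\mathbf P)\mathbf f)_h|\le3\gamma\sqrt{H_k}$. Finally,
$$\mathbf Q_i=\mathbf P\mathbf Q_i+\mathbf 1\{i\le n_k\}(\mathbf I-\mathbf P)/n_k.$$
Using (10) and $n_k\ge B/k$, we obtain
$$\psi_h\le2\cdot\frac{4kH_k}m\cdot m\rho^2+\frac{18\gamma^2H_k}{n_kT_0}\le26kH_k\rho^2,$$
which proves (11).

### C.3 The protocol

**First round.** Agent 1 publishes $\lfloor\log_2|\mathcal H|\rfloor+1$ disjoint blocks of its unlabeled points, each of size $n_0=\lceil26kH_k\ln(16|\mathcal H|)\rceil$.

Starting from $\mathcal H'=\mathcal H$, all agents perform the following stage on each successive block, until $\mathcal H'$ is empty. They compute the same basis for $\mathcal H'$. They then assign to this stage every light $h$ whose average of $\psi_h$ over the block is at most $4\rho^2$, and remove these classifiers from $\mathcal H'$.

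By (10) and Markov's inequality, each stage removes at least half of $\mathcal H'$. Every classifier is therefore assigned, and at most $2|\mathcal H|$ tests are made.

Each block is independent of the basis it tests. By (11) and the multiplicative Chernoff bound, a light $h$ with $\mathbb E_{\mathcal D}[\psi_h]>8\rho^2$ passes with probability at most $\exp(-n_0/(26kH_k))$. With probability at least $7/8$, every classifier thus has variance at most $8\rho^2$ in its assigned stage.

**Second round.** Use $G'=\lceil8\ln(8|\mathcal H|)\rceil$ fresh batches of $T_0$ examples per agent. For each stage, batch and $j\le\min\{k,m\}$, agents $i\le n_j$ send $\sum_ty^i_t\mathbf v_j^\top\mathbf f(x^i_t)$ to precision $1/\sqrt{mN}$. Agents $2,\dots,n_k$ also send their whole batches.

Since $n_j=n_k$ for $j>k$, agent 1 can now compute (9) for every stage and batch. The rounding error in each coordinate is at most $1/(T_0\sqrt N)\le\rho$. For each $h$, agent 1 takes the median over batches in its assigned stage, and outputs a classifier with the largest median.

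Given a successful first round, Chebyshev's and Hoeffding's inequalities show that all medians have error $O(\rho)$ with probability at least $7/8$. The accuracy is therefore $O(\rho)=O(\ell^3r)$.

**Resources.** Each agent uses $O(\ell^3T_0)$ examples, which is at most $T$ by the choice of $C$. The first round costs $O(\ell^4B)$ bits. Each stage and batch uses at most $\sum_{j\le k}n_j\le2BH_k$ numbers of $O(\ell)$ bits. Each batch also forwards $(n_k-1)T_0\le B$ examples. The total cost is $O(\ell^4B)$.

Running the protocol with $\lfloor B/(C\ell^4)\rfloor$ in place of $B$, and using the monotonicity of $\Delta$, gives $\varepsilon(B)\le C\ell^5r$.

### C.4 The matching lower bound

Let the $j\times j$ matrix $\mathbf A_0$ attain $\Delta=\Delta(\min\{B,T\})$, and let $\mathcal D$ be uniform on its $j$ points. The inequality of arithmetic and geometric means gives $\|\mathbf A_0\|_*\ge j\Delta$.

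Repeat each row $\lfloor B/j\rfloor\ge B/(2j)$ times, and append arbitrary classifiers to reach $B$ rows. Let $Z_a$ count the occurrences of the $a$-th point among $T$ draws. Since $\mathbb EZ_a=T/j\ge1$, Hölder's inequality gives
$$\mathbb E\sqrt{Z_a}\ge\frac{(\mathbb EZ_a)^{3/2}}{(\mathbb EZ_a^2)^{1/2}}\ge\sqrt{\frac T{2j}}.$$
By convexity of the trace norm,
$$BT\,\tau_{\mathcal D}(B,T)\ge\sqrt{\frac B{2j}}\ \mathbb E\big\|\mathbf A_0\operatorname{diag}(\sqrt{Z_1},\dots,\sqrt{Z_j})\big\|_*\ge\frac{\sqrt{BT}\,\Delta}2.$$

Apply Theorem 1(a) to this distribution. Apply Theorem 1(b) to a point mass at which two classifiers disagree. Since $B\ge N$, the two bounds together give $\sup_{\mathcal D}\varepsilon_{\mathcal D}(B)\ge cr/\ell$. ∎

## D AUXILIARY LEMMA

**Lemma 4** (matrix Chernoff bound; Tropp, 2015, Theorem 5.1.1). *Let $\mathbf Y$ be a sum of independent positive semidefinite $n\times n$ matrices, each of operator norm at most one. If $\|\mathbb E\mathbf Y\|\le a$, then*
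$$\mathbb E\|\mathbf Y\|\le2a+\ln n,\qquad\mathbb P(\|\mathbf Y\|\ge s)\le n\,(ea/s)^s\quad\text{for all }s\ge ea.$$
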